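# The Worst-Case Order of the Duality Gap in Spectrum Management with Spectral Masks and Lipschitz Utilities

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider $K$ users who share $N$ tones under individual power budgets $P_k$ and a spectral mask $S$, and who maximize a concave nondecreasing utility of their rates. For Lipschitz rates and utilities, Luo and Zhang bounded the Lagrangian duality gap of this problem by $O(1/\sqrt N)$, and the Shapley–Folkman lemma gives $O(K/N)$. In this paper we determine the worst-case order of the gap. If the rates and the utility are $L$-Lipschitz in the maximum norm, the gap is $O(L^2S\,\Gamma/N)$, where $\Gamma\in[\sqrt K,K]$ is an explicit function of the budgets. For equal budgets $P\le S$ it equals $\min\{K,\sqrt{KS/P}\}$. No regularity in frequency is needed. For $K\ge4$, every budget vector and every sufficiently large $N$, some frequency flat instance attains the bound up to an absolute constant. For Gaussian interference channels with bounded peak signal-to-noise ratio, the bound improves to $O(L\sqrt K/N)$, uniformly in the budgets and the crosstalk. This order is attained by sum-rate maximization on a fixed flat channel, for infinitely many $N$. For the same channels under FDMA, the worst-case order is $L/N$ for any number $K\ge 2$ of users.

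**Keywords:** Spectrum management, duality gap, Shapley–Folkman lemma, discrepancy, FDMA

## I. Introduction

When several users transmit in one band, crosstalk makes the choice of their power spectra a nonconvex problem. Lagrangian relaxation replaces the power budgets by prices and separates the problem across tones. The quality of the resulting bound is measured by the duality gap. Since a system may have many users as well as many tones, one would like to know how the gap depends on both numbers, and on the budgets.

### Existing work

Yu and Lui [20] observed that the gap vanishes as the number $N$ of tones grows. Luo and Zhang [13] gave a rigorous proof and showed that the discretized problem is NP-hard. In [14, Theorem 2], the starting point of this paper, they treated general concave utilities under Lipschitz assumptions. They obtained a gap of $O(1/\sqrt N)$, and of $O(1/N)$ for frequency flat channels. The constant in their proof of the first bound grows at least as $K^{3/2}$ and involves the reciprocal of the smallest budget. They asked whether frequency selectivity really causes the slower rate.

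The standard tool for separable problems is the Shapley–Folkman lemma [18], applied to duality gaps by Aubin and Ekeland [2]. Applied to rates and powers jointly, it already gives a gap of $O(K/N)$ (see Section III), and we regard this bound as known. Udell and Boyd [19], Bi and Tang [5] and Kerdreux, Colin and d'Aspremont [10] refined the estimate of [2], and [5] includes an application to spectrum management. Dey and Xu [7] recently obtained $o(1/N)$ under an additional local smoothness condition. Their general estimate has a square-root dependence on the number of constraints, but it relaxes those constraints.

A similar estimate follows from Spencer's discrepancy theorem [17] in its colorful form (see Ambrus and Bozzai [1]). It rounds a relaxed solution with an error of $O(\sqrt K/N)$ in every rate and every power. Scaling all powers down then restores feasibility. If $p_1\le 1$ is the smallest ratio of budget to mask, these tools together give a gap of order
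$$
\min\{K,\ \sqrt K/p_1\}/N. \tag{1}
$$

### Summary of contributions

All gap bounds below concern concave, nondecreasing, Lipschitz utilities.

1) For Lipschitz rate functions, we replace the numerator of (1) by a quantity $\Gamma$ that depends on the whole budget vector. For $K\ge4$ and $N\ge K/p_1$, we show that $\Gamma/N$ is the worst-case order for every budget vector (Theorem 2). The gain over (1) can be a power of $K$. If every budget is $S/\sqrt K$, the numerator falls from $K$ to $K^{3/4}$. If one budget is $S/K$ and the others are $S/2$, it falls from $K$ to $O(\sqrt K)$.

2) For bounded rates that are nonincreasing in the other users' powers, we prove a bound of order $\sqrt K/N$ that does not involve the budgets (Theorem 3). This covers Gaussian interference channels. For each $K\ge436$ we construct a flat Gaussian channel whose sum-rate gap has this order for all $N$ outside a set of upper density exponentially small in $K$ (Theorem 4).

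3) For Gaussian channels under FDMA, each user loses at most the peak rate of two tones, whatever the value of $K$ (Theorem 5).

### Discussions

The main difficulty is exact feasibility. Rounding may push every user over budget, and repairing the users one at a time costs order $K$ tones or more. Our proof interleaves rounding with power back-off, and applies most of the back-off to the tones that are still undecided. The upper bounds allow arbitrary variation from tone to tone, while all the lower bounds use flat channels. Frequency selectivity therefore has no effect on the worst-case order in the ranges just stated.

## II. Primal and Dual Formulations

We use the discretized model of [14]. Let $X=[0,S]^K$, and let $P=(P_1,\dots,P_K)$ be a positive budget vector. On tone $n$, a power vector $s^n\in X$ yields the rate vector $R^n(s^n)$, where $R^n:X\to\mathbb R_+^K$ is continuous. An instance is *flat* if $R^n$ does not depend on $n$. The utility $H:\mathbb R^K_+\to\mathbb R$ is always assumed continuous, concave and nondecreasing. Vector inequalities are componentwise, and logarithms are natural.

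The primal value is
$$
P_N^*=\max\Big\{H(u):\ u=\frac1N\sum_{n=1}^NR^n(s^n),\quad \frac1N\sum_{n=1}^Ns^n\le P,\quad s^n\in X\Big\}.
$$
With $H^*(\lambda)=\sup_{u\ge0}(H(u)-\lambda^{\mathrm T}u)$, the dual value is
$$
D_N^*=\inf_{\lambda,\mu\ge0}\Big\{H^*(\lambda)+\mu^{\mathrm T}P+\frac1N\sum_{n=1}^N\max_{s\in X}\big[\lambda^{\mathrm T}R^n(s)-\mu^{\mathrm T}s\big]\Big\}.
$$
The four standard utilities $H_1,H_2,H_3,H_4$ are the arithmetic mean (sum-rate), the geometric mean, the harmonic mean and the minimum of $u_1,\dots,u_K$. Lipschitz constants always refer to $\|\cdot\|_\infty$. In particular, $H_1$ and $H_4$ are 1-Lipschitz.

### Example: rate maximization

In a Gaussian interference channel with interference treated as noise,
$$
R_k^n(s)=\log\Big(1+\frac{s_k}{\sigma_k^n+\sum_{j\ne k}\alpha^n_{kj}s_j}\Big),\qquad \sigma_k^n\ge\sigma>0,\quad \alpha^n_{kj}\ge0. \tag{2}
$$
This rate is nonincreasing in $s_j$ for $j\neq k$, and it is at most $b=\log(1+S/\sigma)$.

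## III. Duality Analysis

A *mixed allocation* assigns to each tone a finitely supported distribution on $X$. Its rate vector is $\bar u=\frac1N\sum_n\mathbb E R^n(s^n)$, and it is *feasible* if $\frac1N\sum_n\mathbb Es^n\le P$. An ordinary allocation is called *pure*. We begin with a standard description of the dual value.

**Theorem 1 (Convexification).** *$D_N^*$ is the maximum of $H(\bar u)$ over feasible mixed allocations.*

*Proof.* The pairs of rate and power vectors of mixed allocations form the compact convex set
$$
\mathcal C=\frac1N\sum_n\operatorname{conv}\{(R^n(s),s):s\in X\}.
$$
If $(u,v)\in\mathcal C$ and $v\le P$, the dual objective is at least $H(u)+\mu^{\mathrm T}(P-v)\ge H(u)$.

Conversely, let $t_0$ exceed the stated maximum. Then $\mathcal C\times\{t_0\}$ is disjoint from the closed convex set $\mathcal E=\{(u,v,t):u\ge0,\ v\le P,\ t\le H(u)\}$. Strict separation gives $(\lambda,\mu,\gamma)$ with
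$$
\sup_{\mathcal E}\,(\gamma t-\lambda^{\mathrm T}u+\mu^{\mathrm T}v)<\gamma t_0-\max_{\mathcal C}\,(\lambda^{\mathrm T}u-\mu^{\mathrm T}v).
$$
The left side is finite, so $\lambda,\mu,\gamma\ge0$. The zero allocation is feasible, so $\gamma\ne0$. After scaling to $\gamma=1$, the inequality says that the dual objective at $(\lambda,\mu)$ is below $t_0$. ∎

We say that the *rounding loss* is at most $\varepsilon$ if, for every feasible mixed allocation, some feasible pure allocation has $u_k\ge\bar u_k-\varepsilon$ for all $k$. If $H$ is $L$-Lipschitz, Theorem 1 and monotonicity then give
$$
0\le D_N^*-P_N^*\le L\varepsilon. \tag{3}
$$
For example, the Shapley–Folkman lemma in $\mathbb R^{2K}$ lets us assume that all but $2K$ tones are pure. Transmit the mean power vector on the other tones. For $L$-Lipschitz rates this gives $\varepsilon\le 2KLS/N$, the bound mentioned in the introduction.

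Put $p_k=\min\{1,P_k/S\}$, number the users so that $p_1\le\dots\le p_K$, and define
$$
\Gamma=\max\Big\{\sum_{k=1}^Kx_k:\ x\in[0,1]^K,\ \sum_{k=1}^Kp_kx_k^2\le1\Big\}. \tag{4}
$$
The choice $x_k=1/\sqrt K$ and the Cauchy–Schwarz inequality give
$$
\sqrt K\le\Gamma\le\min\Big\{K,\ \Big(\sum_k1/p_k\Big)^{1/2}\Big\}.
$$
The upper estimate is an equality for equal budgets. Our main result is the following.

**Theorem 2.** *There are absolute constants $C,c>0$ with the following properties.*

*(a) If every $R_k^n$ is $L$-Lipschitz on $X$, the rounding loss is at most $CLS\,\Gamma/N$. If $H$ is also $L$-Lipschitz, then*
$$
0\le D_N^*-P_N^*\le C\,\frac{L^2S\,\Gamma}{N}.
$$

*(b) Let $K\ge4$, let $L,S,P_1,\dots,P_K>0$ be arbitrary, and let $N\ge K/p_1$. There is a flat instance with $L$-Lipschitz rates and $H=LH_4$ for which*
$$
D_N^*-P_N^*\ge c\,\frac{L^2S\,\Gamma}{N}.
$$
*If all $P_k\le S/16$, the same lower bound holds for each of $LH_1,\dots,LH_4$.*

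The rounding loss does not depend on $H$. It therefore also applies to $H_2$, which is not Lipschitz near the boundary. By homogeneity, each of $H_1,\dots,H_4$ satisfies $P_N^*\ge(1-\varepsilon/\min_k\bar u_k)D_N^*$ whenever an optimal mixed allocation has positive rates $\bar u$.

Part (a) rests on the following rounding result. Each tone selects one item $i(n)$ and scales its powers by a factor $t_n$.

**Proposition 1.** *Let $0<p_1\le\dots\le p_K\le1$, and define $\Gamma$ by (4). Let $I_1,\dots,I_N$ be disjoint finite sets of items. Item $i$ has a weight $x_i\ge0$ and vectors $r^i\in\mathbb R^K$ and $a^i\in[0,1]^K$. Suppose that $\sum_ix_ia^i\le Np$ and that, for every $n$,*
$$
\sum_{i\in I_n}x_i=1,\qquad \|r^i-r^j\|_\infty\le1\quad(i,j\in I_n).
$$
*Then, with $C_0=7500$, there are $i(n)\in I_n$ and $t_n\in[0,1]$ such that*
$$
\Big\|\sum_nr^{i(n)}-\sum_ix_ir^i\Big\|_\infty\le C_0\Gamma,\qquad \sum_nt_na^{i(n)}\le Np,\qquad \sum_n(1-t_n)\le C_0\Gamma .
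$$

Proposition 1 is proved in Appendix A and Theorem 2 in Appendix B.

## IV. Duality Gap Estimates for Interference Channels

In Theorem 2, lowering one user's power may harm the others. This cannot happen in the model (2), and the dependence on the budgets then disappears.

### A. An estimate that is uniform in the budgets

**Theorem 3.** *Suppose that $0\le R_k^n\le b$ and that $R^n_k$ is nonincreasing in $s_j$ for all $j\ne k$. Then the rounding loss is at most $3C_0b\sqrt K/N$. If $H$ is $L$-Lipschitz, then $D_N^*-P_N^*\le3C_0Lb\sqrt K/N$.*

The proof first discards each user's highest powers to create slack, in the spirit of the rounding in [16].

*Proof.* Let $\Delta=C_0\sqrt{2K}$. If $N\le\Delta$ or $b=0$, the zero allocation suffices. Otherwise, represent a feasible mixed allocation by a step function $s:[0,N)\to X$ whose distribution on $[n-1,n)$ is that of tone $n$.

For each $k$, choose a finite union of intervals $E_k$ of total length $\Delta$ on which $s_k$ takes its largest values. Thus there is $\tau_k\ge0$ with $s_k\ge\tau_k$ on $E_k$ and $s_k\le\tau_k$ elsewhere. Set $s_k=0$ on $E_k$, for all $k$ at once. The rate of user $k$ does not decrease outside $E_k$, so its integral falls by at most $\Delta b$. Now $s_k\le\tau_k$ everywhere, and $\int s_k\le NP_k-\Delta\tau_k$.

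Apply Proposition 1 in dimension $2K$, with $p=\mathbf 1$ and all $a^i=0$, so that $\Gamma=\sqrt{2K}$. The items of tone $n$ are the values of the new step function on $[n-1,n)$, weighted by length. The vector $r$ of an item $s$ has the coordinates $R_k^n(s)/b$ and $s_k/\tau_k$, where $0/0=0$.

Use the selected items without scaling. The total power of user $k$ rises by at most $\Delta\tau_k$, so the allocation is feasible. Each total rate falls by at most a further $\Delta b$. The loss is at most $2\Delta b/N\le 3C_0b\sqrt K/N$. ∎

### B. A flat Gaussian channel that attains the estimate

**Theorem 4.** *There is an absolute constant $c>0$ with the following property. For every $K\ge436$ there are a flat channel (2), with $S=\sigma_k=1$ and $\alpha_{kj}\in\{0,100\}$, and budgets $P_k\in[1/3,1]$, such that for the sum-rate utility $H_1$,*
$$
D_N^*-P_N^*\ge c\sqrt K/N
$$
*for all $N$ outside a set of upper density at most $2^{-K/872}$. The channel and the budgets do not depend on $N$.*

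We arrange the crosstalk so that every efficient use of a tone is close to a Hadamard codeword. The construction applies the conflict graph of Feige et al. [8] to the linearity test of Blum, Luby and Rubinfeld [6]. The test is sparsified at random, as in Goldreich and Sudan [9].

Let $G$ be a vector space over $\mathbb F_2$ with $m\ge2$ elements. A *test* is a triple $(x,y,x+y)$ in $G$. A function $\varphi:G\to\mathbb F_2$ *violates* it if $\varphi(x)+\varphi(y)\ne\varphi(x+y)$.

**Lemma 1.** *There is a list of $54m$ tests with the following property. If $E\subseteq G$ meets every listed test violated by $\varphi$, then $\varphi$ differs from some linear function in at most $6|E|$ points.*

*Proof.* For each $x$, list 54 tests with independent uniform $y$. Consider a pair $(\varphi,E)$ for which the distance $t$ from $\varphi$ to the linear functions exceeds $6|E|$. Subtracting a linear function does not change the violated tests. It thus suffices to treat pairs in which $\varphi$ has support of size $t$.

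Put $\delta=t/m$. Let $q_x$ be the probability that a random test with first point $x$ is violated and avoids $E$. The pair is a counterexample with probability $\prod_x(1-q_x)^{54}$.

Let $F=(-1)^\varphi$. By the Fourier calculation of [4], a uniform test is violated with probability
$$
\tfrac12\Big(1-\sum_\chi\hat F(\chi)^3\Big)\ge\tfrac12\Big(1-\max_\chi\hat F(\chi)\Big)=\delta.
$$
Each point of such a test is uniform, so $\sum_xq_x\ge t-3|E|\ge t/2$. The pairs with $\delta>1/9$ therefore contribute a total probability of at most $4^me^{-3m}<1/2$.

Now let $\delta\le1/9$. At least $5t/6$ points $x$ lie in $\operatorname{supp}\varphi\setminus E$. For such $x$, the test is violated and avoids $E$ unless $y$ or $x+y$ lies in $\operatorname{supp}\varphi\cup E$. Hence $1-q_x\le3\delta\le\sqrt\delta$, and the pair is a counterexample with probability at most $\delta^{22t}$. For given $t$ there are at most $(e/\delta)^{2t}\le\delta^{-3t}$ pairs. Their total contribution is at most $\sum_{t\ge1}9^{-19t}<1/2$. So some list has no counterexample. ∎

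*Proof of Theorem 4.* Let $m\ge2$ be the largest power of two with $218m\le K$, and take the list of Lemma 1.

**The channel.** The users are partitioned into *cells*.

- Each $x\in G$ has a cell with two users, $(x,0)$ and $(x,1)$.
- Each listed test $(x_1,x_2,x_3)$ has a cell with four users, one for each $(c_1,c_2,c_3)\in\mathbb F_2^3$ with $c_1+c_2=c_3$. This user is adjacent to $(x_j,1+c_j)$ for $j=1,2,3$.
- The remaining $K-218m$ users form singleton cells.

Users in the same cell are also adjacent. Set $\alpha_{kj}=\alpha_{jk}=100$ for adjacent users, and set all other coefficients to zero. Let $M$ be the number of cells.

Put $q=m-1$. Let $B$ be the real $q\times q$ matrix with entries $B_{x\ell}=\ell(x)\in\{0,1\}$, indexed by nonzero points $x$ and nonzero linear functions $\ell$. With $J$ the all-ones matrix, $BB^{\mathrm T}=\frac m4(I+J)$. Hence $|\det B|\ge(\sqrt m/2)^q$.

Choose $\theta\in\mathbb R^q$ such that $1$ and the coordinates of $\theta$ are rationally independent. Take it so close to $\mathbf 1/m$ that $\theta>0$, $\sum_\ell\theta_\ell<1$ and $B\theta\in[1/3,2/3]^q$. For $x\ne0$ set
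$$
P_{(x,1)}=(B\theta)_x,\qquad P_{(x,0)}=1-(B\theta)_x.
$$
All other budgets equal 1.

**The dual value.** For a linear function $\ell$, give power 1 to the users $(x,\ell(x))$, to the test users $(\ell(x_1),\ell(x_2),\ell(x_3))$, and to the singletons. All others are silent. Each cell has one active user, and no two active users are adjacent. On every tone, use each $\ell\ne0$ with probability $\theta_\ell$, and use $\ell=0$ otherwise. This mixed allocation is feasible, so $D_N^*\ge(M/K)\log2$.

**One tone.** Define the *loss* of a cell as $\log2$ minus the sum of its rates. Call the cell *bad* if its loss is at least $1/4$. Choose a user of highest power $a$ as its *leader*, and let $t\le3a$ be the total power of its other users. Those users have total rate at most $t/(1+100a)\le0.03$.

If $a\le1/2$, the cell has rate at most $\log(3/2)+0.03$, so it is bad. If $a>1/2$, then
$$
\log(1+a)-\log\Big(1+\frac a{1+100t}\Big)\ge\frac a2\cdot\frac{100t}{1+100t}\ge\frac{25t}{301}\ge\frac t{1+100a}.
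$$
The cell then has rate at most $\log(1+a)\le\log2-(1-a)/2$. In both cases,
$$
\text{loss}\ \ge(1-a)/4\ge 0. \tag{5}
$$
Moreover, if the leaders of two cells are adjacent, one of these cells is bad. Indeed, if the first is not bad, its leader has power above $1/2$, and the second has rate at most $1/51+0.03$.

**The primal value.** Fix a feasible pure allocation. Let $\Lambda_n$ be the total loss on tone $n$, and let $(x,\varphi_n(x))$ be the leader of the cell of $x$.

If $\varphi_n$ violates a listed test, the leader of that test's cell is adjacent to the leader of the cell of one of its points. One of these two cells is bad. Form $E$ by taking the point of each bad point cell and one point of each bad test. Then $E$ meets every violated test, and $|E|\le4\Lambda_n$. By Lemma 1, $\varphi_n$ differs from a linear function $\ell_n$ in at most $24\Lambda_n$ points. Using (5) at the other points, we obtain
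$$
\sum_{x\in G}\big(1-s^n_{(x,\ell_n(x))}\big)\le28\Lambda_n. \tag{6}
$$

For $\ell\neq0$, let $z_\ell$ count the tones with $\ell_n=\ell$. Put $\varepsilon_x=\sum_n(1-s^n_{(x,\ell_n(x))})$. For $x\ne0$, the budgets of $(x,1)$ and $(x,0)$ give
$$
(Bz)_x-\varepsilon_x\le N(B\theta)_x,\qquad N-(Bz)_x-\varepsilon_x\le N-N(B\theta)_x.
$$
With (6), this yields $\|B(z-N\theta)\|_1\le28\sum_n\Lambda_n$. The utility of the allocation is $(M\log2-\frac1N\sum_n\Lambda_n)/K$. Therefore
$$
D_N^*-P_N^*\ge\frac1{28KN}\min_{z\in\mathbb Z^q}\|B(z-N\theta)\|_1. \tag{7}
$$

We finish with the volume argument of Lovász, Spencer and Vesztergombi [11]. Let $\varrho=q\sqrt m/22$. The polytope $Q=\{\xi:\|B\xi\|_1\le\varrho\}$ has volume
$$
\frac{(2\varrho)^q}{q!\,|\det B|}\le\Big(\frac{4e}{22}\Big)^q\le2^{-q}.
$$
By Weyl's theorem, the sequence $N\theta$ is equidistributed modulo $\mathbb Z^q$. The integers $N$ with $N\theta\in Q+\mathbb Z^q$ thus have upper density at most $2^{-q}$. For all other $N$, the right side of (7) is at least $q\sqrt m/(616KN)$. Since $m>K/436$ and $q\ge m/2$, the theorem follows. ∎

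### C. Extension to FDMA formulations

Under FDMA, $X$ is replaced in both the primal and the dual by its subset of vectors with at most one nonzero coordinate. Theorem 1 and (3) hold with the same proofs. The slot rounding of Shmoys and Tardos [16] now removes the dependence on $K$, because water-filling orders a user's powers and rates in the same way.

**Theorem 5.** *For the rates (2) under FDMA, the rounding loss is at most $2b/N$, where $b=\log(1+S/\sigma)$. If $H$ is $L$-Lipschitz, the gap is at most $2Lb/N$. Whenever $N\equiv-1\pmod K$, some flat instance with $H=LH_4$ has a gap of at least $(1-1/K)Lb/N$.*

*Proof.* In a feasible mixed allocation, let $x_{nk}$ be the probability that user $k$ is active on tone $n$. Then $\sum_kx_{nk}\le1$. By concavity, we may assume that the user has a single power level $s_k^n$ when active. Optimizing these levels with $x$ fixed lowers no rate. It gives $s_k^n=\min\{S,(\omega_k-\sigma_k^n)_+\}$ for some water level $\omega_k$.

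For each user, place intervals of lengths $x_{nk}$ consecutively on $[0,\infty)$, in increasing order of $\sigma^n_k$. Power and rate become nonincreasing step functions, which we extend by zero. Cut the half-line into unit slots, of which the first $T_k=\lfloor\sum_nx_{nk}\rfloor$ are full.

Any $j$ full slots, of any users, overlap at least $j$ tones in positive length, since each tone contributes total length at most 1. By Hall's theorem, all full slots can be matched to distinct tones that they overlap. Give user $k$ the tones matched to its slots $2,\dots,T_k$, at the powers $s^n_k$.

The power on the tone of slot $j$ is at most the integral of power over slot $j-1$, so the budget is met. The rate on that tone is at least the integral of rate over slot $j+1$. Only the rate of the first two slots is unaccounted for, and it is at most $2b$.

For the last claim, take $\sigma_k^n=\sigma$ and $P_k=S$. Equal mixing gives every user the rate $b/K$. In a pure allocation, some user has rate at most $b\lfloor N/K\rfloor/N$. ∎

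## V. Discussions

The worst-case gap has order $\Gamma/N$ for general Lipschitz rates, $\sqrt K/N$ for Gaussian channels at bounded peak signal-to-noise ratio, and $1/N$ for those channels under FDMA. Each upper bound is realized by an allocation on the original $N$ tones that exceeds no budget. Neither time sharing nor subdivision of tones is needed.

These are statements about orders of growth. We have not optimized the constants, and for moderate $K$ the Shapley–Folkman bound is numerically smaller than the bound of Theorem 2(a). The instance in Theorem 2(b) depends on $N$, and we make no claim of tightness for $N<K/p_1$. The channel in Theorem 4 has highly structured crosstalk and an active mask. It would be useful to know which natural classes of crosstalk, besides those that force FDMA, admit a gap of order $1/N$ independently of $K$.

## Appendix A: Proof of Proposition 1

We use the following partial coloring lemma. It is [12, Theorem 4] with starting point $0$, after letting the tolerance tend to zero and using compactness.

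**Lemma 2 (Lovett and Meka).** *Let finitely many vectors $v_j\in\mathbb R^q$ and numbers $c_j\ge0$ satisfy $\sum_je^{-c_j^2/16}\le q/16$. Then some $y\in[-1,1]^q$ has at least $q/2$ coordinates in $\{-1,1\}$ and satisfies $|\langle y,v_j\rangle|\le c_j\|v_j\|_2$ for all $j$.*

Thresholds that depend on the index of a constraint appear in [3], and steps proportional to the current weights appear in [15]. We combine these ideas with a back-off schedule adapted to the budgets.

**Step 1: a property of $\Gamma$.** Put $w_k=1/p_k$, so that $w_1\ge\dots\ge w_K$. We claim that
$$
\sum_{k>\Gamma}w_k\le\Gamma^2. \tag{8}
$$
If $\sum_kp_k\le1$, then $\Gamma=K$ and the sum is empty. Otherwise, by continuity, there is $\tau>0$ such that $\xi_k=\min\{1,w_k/\tau\}$ satisfies $\sum_kp_k\xi_k^2=1$. Since $p_k\xi_k\le1/\tau$, we have $\tau\le\sum_k\xi_k\le\Gamma$. If $\xi_k=1$, then $\xi_1=\dots=\xi_k=1$, so $k\le\Gamma$. Hence $w_k=\tau\xi_k$ for $k>\Gamma$, and (8) follows.

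**Step 2: initialization.** Call an item *live* if $0<x_i<1$, and call a tone live if it contains a live item. If there are $\nu$ live items, there are at most $\nu/2$ live tones.

Consider the polytope of nonnegative weights having the given tone sums and the given values of $\sum_i x_ir^i$ and $\sum_i x_ia^i$. Replace $x$ by a vertex of this polytope. It has at most $N+2K$ positive coordinates, and at least $N+\nu/2$. Thus $\nu\le4K$.

Set all $t_n=1$. We track the total powers
$$
M_k=\sum_nt_n\sum_{i\in I_n}x_ia_k^i,
$$
which initially satisfy $M_k\le Np_k$.

**Step 3: one stage.** Put $h=\nu/192$, so $h<K$. As long as $h>2\Gamma$, perform the following stage.

Pair the live items within each tone, leaving at most one per tone unpaired. The number $q$ of pairs lies between $\nu/3$ and $\nu/2$, so $64h\le q\le96h$. Write each pair as $(i,j)$ with $x_i\le x_j$. For every $k$, define $\rho_k,\pi_k\in\mathbb R^q$ by giving them, at a pair $(i,j)$ of tone $n$, the respective entries
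$$
x_i(r_k^j-r_k^i)\qquad\text{and}\qquad t_nx_i(a_k^j-a_k^i).
$$
Let $m_k$ be the contribution of the live tones to $M_k$. We have $x_i\le1/2$ in every pair. Each entry of $\pi_k$ has absolute value at most $\min\{1,\ t_n(x_ia_k^i+x_ja_k^j)\}$. Therefore
$$
\|\rho_k\|_2^2\le24h,\qquad\|\pi_k\|_2^2\le m_k. \tag{9}
$$

Assign to both vectors the threshold $c_k$, where $c_k=0$ for $k\le h$ and $c_k^2=32\log(k/h)$ for $k>h$. Then
$$
2\sum_ke^{-c_k^2/16}\le2\int_0^\infty\min\{1,h^2/z^2\}\,dz=4h\le q/16.
$$
Take $y$ from Lemma 2. Changing its sign if necessary, we may assume that at least $q/4\ge\nu/12$ coordinates equal $1$.

In each pair, move the signed weight $y_{(i,j)}x_i$ from $i$ to $j$. Weights remain nonnegative, tone sums are preserved, and at least $\nu/12$ live weights become zero. Next, on every tone that was live at the start of the stage, divide $t_n$ by $1+\eta_h$, where
$$
\eta_h=\frac1\Gamma\max_{k>h}w_k\sqrt{k/h}.
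$$

Each stage multiplies $h$ by at most $11/12$, so the process ends. We label the stages by their values of $h$. For $z>0$ and $0<\vartheta\le1$,
$$
\sum_{\text{stages }h\le z}(h/z)^\vartheta\le\frac1{1-(11/12)^\vartheta}\le\frac{12}\vartheta. \tag{10}
$$

**Step 4: the rates.** By (9) and $\log z\le\sqrt z$, one stage changes each coordinate of $\sum_ix_ir^i$ by at most
$$
\sqrt{768\,h\log(K/h)}\le28\sqrt K\,(h/K)^{1/4}.
$$
By (10), the total change is at most $1344\sqrt K\le1344\,\Gamma$.

**Step 5: the powers.** After a stage, the tones that were live at its start contribute to $M_k$ at most
$$
\frac{m_k+c_k\sqrt{m_k}}{1+\eta_h}\le m_k+\frac{c_k^2}{4\eta_h}.
$$
Here we used (9) and $c_k\sqrt{m_k}\le\eta_hm_k+c_k^2/(4\eta_h)$. Thus $M_k$ does not increase if $k\le h$. If $k>h$, the definition of $\eta_h$ and the inequality $\log z\le2z^{1/4}$ bound the increase by
$$
8\Gamma p_k(h/k)^{1/2}\log(k/h)\le16\Gamma p_k(h/k)^{1/4}.
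$$
By (10), after all stages,
$$
M_k\le(N+768\,\Gamma)\,p_k. \tag{11}
$$

**Step 6: the back-off.** A stage has at most $96h$ live tones, so it increases $\sum_n(1-t_n)$ by at most $96h\eta_h$. Let $k>h$ attain the maximum defining $\eta_h$. Since $w$ is nonincreasing,
$$
\Gamma h\eta_h=kw_k\sqrt{h/k}\le2\sum_{k/2<j\le k}w_j\sqrt{h/j}\le2\sum_{j>h/2}w_j\sqrt{h/j}.
$$
Every index $j$ here exceeds $\Gamma$, because $h>2\Gamma$. For fixed $j$, (10) gives $\sum_{h<2j}\sqrt{h/j}\le24\sqrt2<34$. Summing over the stages and using (8), we get
$$
\sum_n(1-t_n)\le\frac{96\cdot2\cdot34}\Gamma\sum_{j>\Gamma}w_j\le6528\,\Gamma.
$$

**Step 7: completion.** At termination, at most $192\,\Gamma$ tones are live. On each of them, select any item and set $t_n=0$. On every other tone, select the item of weight 1. This preserves (11), and it adds at most $192\,\Gamma$ to the rate error and to $\sum_n(1-t_n)$.

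Finally, multiply every $t_n$ by $N/(N+768\,\Gamma)$. By (11), we now have $\sum_nt_na^{i(n)}\le Np$. The sum $\sum_n(1-t_n)$ grows by at most $768\,\Gamma$, to at most $7488\,\Gamma$. The rate error is at most $1536\,\Gamma$. ∎

## Appendix B: Proof of Theorem 2

**Part (a).** Take a feasible mixed allocation. Let the items of tone $n$ be the points $s^i$ of its support, weighted by their probabilities. Put $a^i=s^i/S$ and $r^i=R^n(s^i)/(LS)$. The hypotheses of Proposition 1 hold, and the pure allocation $s^n=t_ns^{i(n)}$ is feasible. Since
$$
R_k^n(t_ns^{i(n)})\ge R_k^n(s^{i(n)})-LS(1-t_n),
$$
its rates satisfy $u_k\ge\bar u_k-2C_0LS\,\Gamma/N$. The gap bound follows from (3).

**Part (b).** By scaling powers, rates and utility, we may assume $L=S=1$. Call user $k$ *weak* if $p_k\le1/16$, and *strong* otherwise. We give one construction for each type.

Both use the classical Hadamard example of discrepancy theory (see [17]). For a power of two $g$, let $W$ be the Sylvester–Hadamard matrix of order $g$, and put
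$$
A=\frac12\begin{pmatrix}J+W\\ J-W\end{pmatrix}\in\{0,1\}^{2g\times g}.
$$
One row of $A$ is zero, and every other row has $g/2$ or $g$ ones. If $\xi\in(\mathbb Z+\frac12)^g$, then $\|W\xi\|_\infty\ge\|\xi\|_2\ge\sqrt g/2$. With $d=\sum_i\xi_i$, this gives
$$
\max_k(A\xi)_k\ge\frac d2+\frac{\sqrt g}4,\qquad\min_k(A\xi)_k\le\frac d2-\frac{\sqrt g}4. \tag{12}
$$

*First construction.* Let $x$ be any feasible point of (4). We construct a flat instance in which, for each of $H_1,\dots,H_4$,
$$
D_N^*-P_N^*\ge\frac1{168N}\sum_{k\text{ weak}}x_k. \tag{13}
$$
We may assume that this sum is positive. For $\ell\ge4$, let
$$
U_\ell=\{k:2^{-\ell-1}<p_k\le2^{-\ell}\},\qquad T_\ell=\Big\lceil\frac1{10}\sum_{k\in U_\ell}x_k^2\Big\rceil\le|U_\ell|.
$$
If $T_\ell\ge1$, let $g$ be the largest power of two with $2g-1\le|U_\ell|/T_\ell$. Then $4g>|U_\ell|/T_\ell$. Choose $T_\ell$ disjoint groups of $2g-1$ users in $U_\ell$, and attach to each the parameters $g$ and $\beta=2^{-\ell}$. The constraint in (4) and the Cauchy–Schwarz inequality give
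$$
\sum_{\text{groups}}\beta\le\frac18+\frac15<\frac13,\qquad
\sum_{\text{groups}}\sqrt g\ge\frac12\sum_\ell\sqrt{|U_\ell|T_\ell}\ge\frac17\sum_{k\text{ weak}}x_k. \tag{14}
$$

Fix a group, and identify its users with the nonzero rows of $A$. Since $N\beta\ge Np_1\ge K\ge g$, there is $y\in\mathbb Z+\frac12$ with $2N\beta\le gy\le3N\beta$. For each user of the group, put
$$
\gamma_k=\frac{Np_k}{y\,(A\mathbf 1)_k}\in[1/6,1].
$$
The group has $g$ *patterns* $a^1,\dots,a^g\in X$. They are given by $a^i_k=\gamma_kA_{ki}$ inside the group and $a_k^i=0$ outside it. Give all $K$ users, on all tones, the same 1-Lipschitz rate
$$
R_k(s)=\max_a\Big(\frac1{12}-\|s-a\|_\infty\Big)_+,
$$
where $a$ ranges over the patterns of all groups. Each of $H_1,\dots,H_4$ then equals the common average rate.

On each tone, use every pattern with probability $y/N$, where $y$ is the parameter of its group, and use the zero vector otherwise. By (14), the pattern probabilities sum to at most 1. By the choice of $\gamma_k$, the budgets are met. Hence $ND_N^*\ge\sum_{\text{groups}}gy/12$.

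Now take a feasible pure allocation. Assign each tone of positive rate to a pattern attaining the maximum. For a fixed group, let $z_i$ count the tones assigned to $a^i$. Let $\delta$ be the sum of the distances from all tones assigned to this group to their patterns. Put $\xi=z-y\mathbf 1$ and $d=\sum_i\xi_i$. The budget of a user in the group gives
$$
\gamma_k(Az)_k-\delta\le Np_k=\gamma_k\,y\,(A\mathbf 1)_k.
$$
Thus $(A\xi)_k\le6\delta$, and this also holds for the zero row. By (12), $\delta\ge d/12+\sqrt g/24$. The tones assigned to the group therefore have total rate
$$
\frac{gy+d}{12}-\delta\le\frac{gy}{12}-\frac{\sqrt g}{24}.
$$
Summing over the groups and using (14) proves (13).

*Second construction.* Suppose that there are $K'\ge4$ strong users. We construct a flat instance in which, for $H_4$,
$$
D_N^*-P_N^*\ge\frac{\sqrt{K'}}{256N}. \tag{15}
$$
Let $g\ge2$ be the largest power of two with $2g\le K'$. Let $a^1,\dots,a^g$ be $1/16$ times the unit vectors of $g$ distinct strong users. Put $\phi_i(s)=(1/32-\|s-a^i\|_\infty)_+$. At any point, at most one $\phi_i$ is positive.

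Let $y=(\frac12,\dots,\frac12,N-\frac{g-1}2)$. This vector is positive, lies in $(\mathbb Z+\frac12)^g$, and has sum $N$. Identify $2g$ users with the rows of $A$, and give them the nonnegative 1-Lipschitz rates
$$
R_k(s)=\max_iA_{ki}\phi_i(s)+\frac1{32}\Big(1-\frac{(Ay)_k}N\Big).
$$
All other users have the constant rate $1/32$. Using $a^i$ with probability $y_i/N$ is feasible and gives every user the rate $1/32$. Hence $D_N^*\ge1/32$.

In a pure allocation, let $z_i$ count the tones with $\phi_i>0$. The $2g$ chosen users have
$$
u_k\le\frac1{32}\Big(1+\frac{(A(z-y))_k}N\Big).
$$
Since $\sum_i(z_i-y_i)\le0$, (12) gives $\min_ku_k\le1/32-\sqrt g/(128N)$. As $4g>K'$, this proves (15).

*Conclusion.* Let $x$ be optimal in (4). If the weak users contribute at least $\Gamma/2$ to $\sum_kx_k$, then (13) gives a gap of at least $\Gamma/(336N)$ for all four utilities. This covers the case in which all $P_k\le S/16$.

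Otherwise, let $K'$ be the number of strong users. Since $\sum_{k\text{ strong}}x_k^2\le16$, we have
$$
\Gamma/2<\sum_{k\text{ strong}}x_k\le\min\{K',4\sqrt{K'}\}.
$$
If $K'\ge4$, then (15) gives a gap of at least $\Gamma/(2048N)$. If $K'\le3$, then $\Gamma<6$, and a weak user exists because $K\ge4$. Applying (13) to the unit vector of that user gives a gap of at least $\Gamma/(1008N)$. Thus (b) holds with $c=1/2048$. ∎
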